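# Sign Changes and Shadows of Cyclic Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Polars of cyclic polytopes have the largest possible number of vertices, $\Theta(n^{\lfloor d/2\rfloor})$ for $n$ facets in fixed dimension $d$. Amenta and Ziegler showed that their 2-dimensional projections ("shadows") miss this order by at least a factor $n$ when $d\ge4$ is even. We show that in two broad cases the exponent is not even linear in $d$.

- Call a shadow *grazing* if some facet is projected into a line. For every fixed $d\geq 2$, the largest grazing shadow, over all realizations, has $\Theta(n^{\lfloor\log_2(d+2)\rfloor-1})$ vertices. For $n=2d$ it has $d^{\Theta(\log d)}$ vertices.
- For a rational realization of encoding length $B$, *every* shadow has at most $B^{O(\sqrt d\,\log^{3/2}d)}$ vertices. For the standard cyclic polytope this is $n^{O(\sqrt d\,\log^{3/2}d)}$.

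The lower bounds are attained on the moment curve, with polynomial encoding length. Thus, on polars of cyclic polytopes of encoding length $d^{O(1)}$, the worst-case shadow is superpolynomial but subexponential in $d$. The first result also determines the worst-case order of the number of breakpoints of a totally positive parametric linear program with a fixed even number of equations.

## 1 Introduction

In 1999, Amenta & Ziegler [1] found that the polytopes with the most vertices need not cast the largest shadows. Here a *shadow* is a 2-dimensional projection. Its number of vertices governs the cost of parametric linear programming and of the Gass–Saaty shadow vertex rule [5]. By work of Murty [10] and Goldfarb [6], a $d$-polytope with $2d$ facets can have a shadow with $2^d$ vertices.

Let $H_{2\text{-sh}}(d,n)$ be the maximal number of vertices of a shadow of a $d$-polytope with $n$ facets. Let $H_{\rm cyc}(d,n)$ be the same maximum over all polars of cyclic polytopes, in any realization. Finally, let $H_{\rm gr}(d,n)$ be the maximum over the *grazing* shadows of these polars, those in which some facet is mapped into a line. Then

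$$H_{\rm gr}(d,n)\ \le\ H_{\rm cyc}(d,n)\ \le\ H_{2\text{-sh}}(d,n)\ \le\ M(d,n), \tag{1}$$

where $M(d,n)$ is McMullen's upper bound [9] on the number of vertices. The polars of cyclic polytopes have exactly $M(d,n)$ vertices.

**Theorem 1.1 (Amenta & Ziegler [1, Sect. 5]).** *For fixed $d$ one has $H_{2\text{-sh}}(d,n)=\Theta(n^{\lfloor d/2\rfloor})$, whereas $H_{\rm cyc}(d,n)=O(n^{d/2-1})$ for even $d\ge4$. Moreover, $3n-10\le H_{\rm cyc}(4,n)\le 3n$.*

How large are the shadows in higher dimensions? We know of no better published upper bound for $H_{\rm cyc}$, and of no superlinear lower bound in any fixed dimension. For grazing shadows we determine the exponent exactly, and it is logarithmic. Throughout, $n>d\ge2$, logarithms are to base 2, and

$$L(d):=\lfloor\log(d+2)\rfloor-1 .$$

**Theorem 1.2 (Grazing shadows).** *For all $n>d\ge2$,*

$$\left\lfloor\frac{2(n-d-1)}{d}\right\rfloor^{L(d)}\ \le\ H_{\rm gr}(d,n)\ \le\ 25\,\bigl(6d(n-d)\bigr)^{L(d)} .$$

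*Hence $H_{\rm gr}(d,n)=\Theta(n^{L(d)})$ in constant dimension. In the diagonal case, $H_{\rm gr}(d,2d)=d^{\Theta(\log d)}$.*

For example, in dimension 28 these polytopes have $\Theta(n^{14})$ vertices, while the largest grazing shadows have $\Theta(n^3)$. The lower bound also shows that Theorem 1.1 gives the right order for $d=6$.

Our second result covers all projections, but needs rational coordinates for the polytope.

**Theorem 1.3 (Arbitrary shadows).** *There is an absolute constant $C$ with the following property. If a cyclic $d$-polytope has rational vertices of total encoding length $B$, then every shadow of every polar of it has at most*

$$B^{\,C\sqrt d\,\log^{3/2}d}$$

*vertices. The projection and the center of the polarity may be arbitrary real.*

The standard cyclic polytope has $B=n^{O(1)}$. For $n=2d$ its polars have roughly $(27/4)^{d/2}$ vertices, but no shadow has more than $2^{O(\sqrt d\log^{5/2}d)}$. We do not determine the exponent for non-grazing shadows in general, and Theorem 1.3 says nothing about realizations of unrestricted size.

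The upper bounds rest on the classical fact that a linear dependence among points of the moment curve changes sign often. We turn this into a restriction on how parts of a facet can recur along a section. The subsequent halving argument is modelled on Gusfield's $n^{O(\log n)}$ bound for parametric shortest paths [7], which Carstensen [3] showed to be tight; see Gajjar & Radhakrishnan [4] for an account. The lower bound multiplies zigzags, as Klee & Minty [8] did. Here each zigzag arises as the difference of two nearly equal programs, so each step doubles the dimension.

## 2 Some Preliminaries

### 2.1 Cyclic Polytopes

The *standard cyclic polytope* is the convex hull of the points $(x,x^2,\dots,x^d)$ for $x\in[n]:=\{1,\dots,n\}$. A *cyclic polytope* is any polytope $P$ combinatorially equivalent to it. We refer to [15] for polarity and for Gale's evenness criterion.

We give points an extra first coordinate 1. Thus the vertices of $P$ are vectors $v_1,\dots,v_n\in\mathbb R^{d+1}$, and a *plane* is a 3-dimensional subspace $F$. A *section* is a polygon of the form $F\cap P$. Each of its edges is its intersection with some facet of $P$, and different edges belong to different facets.

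The shadows of a polar of $P$ are the polars of the sections through the center of the polarity. The shadow is grazing exactly if the plane contains a vertex of $P$. Any interior point can serve as the center, so our task is to count edges of sections.

Let $d=2k$. By a theorem of Sturmfels [14] (see also [2, Sect. 9.4]), the vertices can be numbered so that all maximal minors of $(v_1,\dots,v_n)$ are nonzero and have the same sign. This property is preserved by cyclic renumbering. The facets that avoid $v_n$ are the unions of $k$ disjoint *pairs* $\{p_a,p_a+1\}\subseteq[n-1]$. We write such a facet as $p=(p_1<\dots<p_k)$. Each $p_a$ ranges over $n-d$ consecutive integers.

A *dependence* is a vector $w\in\mathbb R^n$ with $\sum_j w_jv_j=0$.

**Lemma 2.1 (Peaks).** *Let $d=2k$. Every dependence $w\ne0$ has $k+1$ positive entries, called its peaks, such that in the cyclic order of $[n]$ there is a negative entry between any two consecutive peaks.*

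**Proof.** There is a nonzero dependence of minimal support whose nonzero entries agree in sign with those of $w$ [2, Chap. 1]. It has $2k+2$ nonzero entries, and by Cramer's rule they alternate in sign. Take the positions of the positive ones. □

We always fix one choice of peaks. A pair $\{j,j+1\}$ contains at most one of them.

**Lemma 2.2 (Odd dimensions).** *Let $d$ be odd, and let $P$ have a section with $N>4$ edges. Then some vertex figure of $P$ is a cyclic $(d-1)$-polytope with $n-1$ vertices that has a section with at least $N/2$ edges. If the first plane contains a vertex, or an interior point, then so does the second.*

**Proof.** By Gale's criterion, every facet contains $v_1$ or $v_n$, and the vertex figures at these two vertices are cyclic with $n-1$ vertices. Say $v_1$ lies in the facets that belong to at least $N/2>2$ of the edges. Then $v_1\notin F$, since otherwise it would lie on all these edges.

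So $F$ maps isomorphically to a plane in $\mathbb R^{d+1}/\mathbb Rv_1$. The section of the vertex figure by this plane contains the image of $F\cap P$. The inequalities defining the selected edges remain valid for it, so they still define distinct edges. The other vertices of $P$ map to vertices, and interior points map to interior points. □

### 2.2 Linear Programming

Grazing shadows are the ones that occur in totally positive linear programs. Let $d$ be even, let $A\in\mathbb R^{d\times(n-1)}$, and consider

$$\min\ c^{T}x:\qquad Ax=b+tb',\quad x\ge0, \tag{2}$$

with $b,b'$ linearly independent. Call (2) *totally positive* if all maximal minors of $A$ and of $\binom{A}{c^T}$ are positive. The basic example is the discrete moment problem [11], with $A=(x_j^{\,i})_{0\le i<d}$ and $c_j=x_j^{\,d}$ for real nodes $x_1<\dots<x_{n-1}$.

The columns of $\binom{A}{c^T}$, together with $v_n=(0,\dots,0,1)$, generate the cone over a cyclic polytope. The epigraph of the optimal value, as a function of $t$, is the set of $(t,z)$ for which $(b+tb',z)$ lies in this cone. So the linear pieces of the optimal value correspond to distinct edges of a section through $v_n$.

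### 2.3 Two Basic Observations

Let $d=2k$. For a boundary point $t$ of a section, let $x(t)\in\mathbb R^n_{\ge0}$ be its vector of barycentric coordinates. It is supported on any facet that contains $t$. If $t_1,t_2,t_3,t_4$ are in strictly convex position, in this order, then the diagonals of their quadrilateral cross. Hence

$$\alpha_2x(t_2)+\alpha_4x(t_4)-\alpha_1x(t_1)-\alpha_3x(t_3) \tag{3}$$

is a dependence for suitable $\alpha_i>0$. The same relation holds among the values of any affine function at the four points. We will look for cases in which such a dependence has too few peaks.

**Definition 2.3 (Blocks and pinches).** A *block* is an interval $I\subseteq[k]$. The *pattern* of a facet $p$ on $I$ is $(p_a)_{a\in I}$. An interval $[i,j]$ with $i<j$ is a *pinch of $p$ relative to $q$* if

$$p_i>q_i,\qquad p_a=q_a\ \text{ for } i<a<j,\qquad p_j<q_j .$$

Different pinches of $p$ relative to $q$ are disjoint.

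**Lemma 2.4 (A pinch costs a peak).** *Let $[i,j]$ be a pinch of $p$ relative to $q$. Let $w\neq0$ be a dependence, each of whose negative entries lies in some facet that agrees with $q$ on $[i,j]$. Then the pairs number $i,\dots,j$ of $p$ contain at most $j-i$ peaks.*

**Proof.** Otherwise each of these pairs contains a peak. Then $w$ has at least $j-i$ negative entries in $[p_i+1,p_j]$. A facet that agrees with $q$ on $[i,j]$ meets this interval exactly in the $j-i-1$ pairs $\{p_a,p_a+1\}$ with $i<a<j$. Each of these contains a peak, and so at most one negative entry. This is a contradiction. □

The second observation is purely combinatorial. Consider a coloring of a finite ordered set of *times*. It is *$\Delta$-thin* if, for every interval $W$ of times, at most $\Delta$ colors occur before $W$, in $W$, and also after $W$.

**Lemma 2.5 (Merging).** *Suppose two colorings of the same times use $D_1$ and $D_2$ colors, and are $\Delta_1$-thin and $\Delta_2$-thin for positive integers $\Delta_1,\Delta_2$. Then at most $6(\Delta_2D_1+\Delta_1D_2)$ pairs of colors occur.*

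**Proof.** Keep one time for each pair that occurs. This preserves thinness. Cut the remaining times, from left to right, into windows. Close a window as soon as some color of the first kind has occurred $2\Delta_2$ times in it, or some color of the second kind $2\Delta_1$ times.

For a window $W$, let $e_i$ be the number of colors of kind $i$ whose first or last occurrence lies in $W$. At most $\Delta_1\Delta_2$ times in $W$ carry no such color, so

$$|W|\ \le\ \Delta_1\Delta_2+2\Delta_2e_1+2\Delta_1e_2 .$$

In the last window the term $\Delta_1\Delta_2$ can be dropped. If a color of the first kind closes $W$, then $2\Delta_2$ different colors of the second kind occur in $W$, and thinness gives $e_2\ge\Delta_2$. In the other case $e_1\ge\Delta_1$. Thus always $|W|\le3(\Delta_2e_1+\Delta_1e_2)$. The numbers $e_i$ add up to at most $2D_i$ over all windows. □

## 3 Trees of Parabolas

Fix integers $L,h\ge1$ and put $k=2^L-1$. We first construct a highly oscillating function, then a vector configuration that computes it, and finally move that configuration onto the moment curve.

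Put $\delta_1=\frac18$ and $\delta_{\ell+1}=(\delta_\ell/h)^2$. The *inner nodes of level $\ell$* are

$$\tfrac12+(2j-2h-1)\frac{\delta_\ell}{2h},\qquad 1\le j\le 2h .$$

Let $Y_\ell^0$ consist of those with $j$ odd, and $Y^1_\ell$ of those with $j$ even. Add the nodes $\frac14$ and $\frac34$ to both sets. Let $\varphi^i_\ell$ be the piecewise linear function on $[\frac14,\frac34]$ that interpolates $y(1-y)$ on $Y^i_\ell$.

For $t\in[\frac38,\frac58]$ put $G^0_0=1-t$ and $G^1_0=t$, and define recursively

$$y_\ell=\frac{G^1_{\ell-1}}{G^0_{\ell-1}+G^1_{\ell-1}},\qquad G^i_\ell=(G^0_{\ell-1}+G^1_{\ell-1})\,\varphi^i_\ell(y_\ell). \tag{4}$$

This is well defined: $y_1=t$, and $\frac3{16}\le\varphi^i_\ell\le\frac14$ gives $\frac37\le y_{\ell+1}\le\frac47$.

**Lemma 3.1 (Oscillation).** *Each function $y_\ell(t)$ is continuous and takes each value only finitely often. There are at least $h^L$ values of $t$ with $y_L(t)\in Y_L^0$.*

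**Proof.** We have $y_{\ell+1}=\psi(y_\ell)$ with $\psi=\varphi_\ell^1/(\varphi_\ell^0+\varphi_\ell^1)$. Between consecutive nodes $a<b$ of $Y_\ell^i$,

$$\varphi^i_\ell(y)=y(1-y)-(y-a)(b-y).$$

Distinct nodes of level $\ell$ are at least $\delta_\ell/h$ apart. So $\varphi^i_\ell-\varphi^{1-i}_\ell\ge\delta_{\ell+1}$ at the inner nodes of $Y^i_\ell$. Since $\varphi^0_\ell+\varphi^1_\ell\le\frac12$, the values of $\psi$ at the inner nodes are alternately at most $\frac12-\delta_{\ell+1}$ and at least $\frac12+\delta_{\ell+1}$. At the two outer nodes $\psi=\frac12$. Thus $\psi$ is a nonconstant linear fractional function between any two consecutive nodes, and the first claim follows by induction.

Call an interval of $t$-values a *sweep* of $y_\ell$ if $y_\ell\le\frac12-\delta_\ell$ at one end and $y_\ell\ge\frac12+\delta_\ell$ at the other. The whole domain is a sweep of $y_1$. In the interior of a sweep, $y_\ell$ passes through all $2h$ inner nodes in succession. This yields $2h-1\ge h$ non-overlapping sweeps of $y_{\ell+1}$. So $y_L$ has $h^{L-1}$ non-overlapping sweeps, and in the interior of each it meets $h$ nodes of $Y^0_L$. □

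Index a basis $(e_\nu)$ of $\mathbb R^{2k+1}$ by the binary words $\nu$ of length at most $L$. The $k$ words of length less than $L$ are the *inner words*. An inner word $\nu$ has *level* $\ell=L-|\nu|$ and node set $Y_\nu:=Y^i_\ell$, where $i$ is its last letter. For the empty word $\emptyset$ we take $i=0$. Put

$$u(\nu,y)=(1-y)\,e_{\nu0}+y\,e_{\nu1}-y(1-y)\,e_\nu,\qquad c(t)=\sum_{|\nu|=L-1}\bigl((1-t)\,e_{\nu0}+t\,e_{\nu1}\bigr).$$

A *selection* chooses two consecutive nodes $a<b$ of $Y_\nu$ for each inner word $\nu$. Its $2k$ vectors $u(\nu,a),u(\nu,b)$ form a basis together with $e_\emptyset$, because $e_\nu,u(\nu,a),u(\nu,b)$ span the same space as $e_\nu,e_{\nu0},e_{\nu1}$.

**Lemma 3.2 (Many selections).** *For at least $h^L$ different selections there is a $t$ such that all $2k$ selected vectors have positive coefficients in the expansion of $c(t)$.*

**Proof.** Call $t$ *exceptional* if $y_\ell(t)\in Y_\nu$ for some inner word $\nu$ of level $\ell$. By Lemma 3.1 there are finitely many exceptional values, and they cut the domain into at least $h^L$ intervals.

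On one such interval, select for each $\nu$ the consecutive nodes with $a<y_\ell(t)<b$. Write $y_\ell=\alpha a+\beta b$ with $\alpha,\beta>0$ and $\alpha+\beta=1$. By (4),

$$(G^0_{\ell-1}+G^1_{\ell-1})\bigl(\alpha\,u(\nu,a)+\beta\,u(\nu,b)\bigr)=G^0_{\ell-1}e_{\nu0}+G^1_{\ell-1}e_{\nu1}-G^i_\ell\,e_\nu .$$

The sum over all inner words telescopes to $c(t)-G^0_L\,e_\emptyset$. This is the required expansion.

The coefficients of $c(t)$ in a fixed basis are affine functions of $t$. At an exceptional endpoint of the interval one of the $2k$ positive coefficients vanishes, so it is negative beyond that endpoint. Hence different intervals give different selections. □

**Theorem 3.3 (Large sections).** *Let $d\ge2k$ and $n\ge d+1+kh$, where $k=2^L-1$. There is a cyclic $d$-polytope with $n$ vertices on the moment curve, of encoding length $n^{O(1)}$, that has a section through a vertex and an interior point with at least $h^L$ edges.*

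**Proof.** It suffices to find a plane through the last vertex that meets the relative interiors of $h^L$ facets avoiding this vertex.

First let $d=2k$. For $0<\varepsilon\le\frac18$ define affine functions of a real variable $x$ by $z_\emptyset=x$ and $z_{\nu i}=(z_\nu-i)/\varepsilon$. Let $x(\nu,y)$ be the solution of $z_\nu(x)=y$. The $k$ intervals $\{x(\nu,y):\frac14\le y\le\frac34\}$ are disjoint. As parameters on the moment curve we take the $k(h+2)$ numbers $x(\nu,y)$ with $y\in Y_\nu$, and $\infty$. By Gale's criterion every selection is a facet that avoids $\infty$.

With $E(y)=1-y+y^2>0$, consider the curve

$$\Gamma_\varepsilon(x)=e_\emptyset+\sum_{\mu\text{ inner}}\frac{(1-z_\mu)\,e_{\mu0}+z_\mu\,e_{\mu1}-e_\mu}{E(z_\mu)} .$$

Evaluate it at $x(\nu,y)$ and let $\varepsilon\to0$. If $\mu i$ is a prefix of $\nu$, then $z_\mu\to i$, and the term of $\mu$ tends to $e_{\mu i}-e_\mu$. If $\mu$ is not a prefix of $\nu$, then $|z_\mu|\to\infty$, and its term tends to $0$. Therefore

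$$\Gamma_\varepsilon(x(\nu,y))\ \longrightarrow\ e_\nu+\frac{(1-y)e_{\nu0}+ye_{\nu1}-e_\nu}{E(y)}\ =\ \frac{u(\nu,y)}{E(y)},$$

while $\Gamma_\varepsilon(\infty)=e_\emptyset$. Fix one value $t$ for each selection of Lemma 3.2. For small $\varepsilon$, the selected points of $\Gamma_\varepsilon$ still form a basis with $e_\emptyset$, and they still have positive coefficients in $c(t)$. So the plane spanned by $c(0),c(1),e_\emptyset$ meets the relative interior of the cone of each of these selections.

After multiplication by the positive polynomial $\prod_\mu E(z_\mu(x))$, the coordinates of $\Gamma_\varepsilon$ are polynomials of degree at most $2k$. They are linearly independent, since the curve spans $\mathbb R^{2k+1}$. So $\Gamma_\varepsilon$ is the moment curve, up to a linear isomorphism and positive scaling. If more vertices are required, add parameters to the left of all others. The substitution $x\mapsto-1/(x-x_0)$, with $x_0$ below all parameters, then makes the last parameter finite.

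To raise $d$ and $n$ by one, add a new smallest parameter $x_0$, and let $v'_j$ be the points on the moment curve of degree $d+1$. The map $(m_i)\mapsto(m_{i+1}-x_0m_i)$ has kernel $\mathbb Rv_0'$ and sends $v_j'$ to $(x_j-x_0)v_j$. Choose a linear right inverse $\sigma$ on our plane with $\sigma(v_n)\in\mathbb Rv'_n$. Let $\tau$ be a linear form that vanishes on $v_n$ and is positive on the other vertices. For large $T$, the map $\lambda\mapsto\sigma(\lambda)+T\tau(\lambda)v_0'$ sends each of our $h^L$ points into the relative interior of the facet obtained by adding $v_0'$. Its image is the new plane.

It remains to bound the encoding length. The nodes have $O(2^L\log(8h))$ bits. The exceptional values are quotients of determinants, so the values $t$ can be chosen with $n^{O(1)}$ bits. Each requirement on $\varepsilon$ says that a rational function of $\varepsilon$, of degree and coefficient length $n^{O(1)}$, has the sign of its nonzero limit at $0$. By Cauchy's bound on roots, some $\varepsilon=2^{-n^{O(1)}}$ satisfies all of them. □

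## 4 Grazing Shadows

**Theorem 4.1 (Sections through a vertex).** *Every section of a cyclic $d$-polytope with $n$ vertices by a plane through a vertex has at most $25\,(6d(n-d))^{L(d)}$ edges.*

**Proof.** Let $d=2k$, and renumber cyclically so that the vertex is $v_n$. If the section has $N$ edges, then $N-2$ of them avoid $v_n$. Choose a point in the relative interior of each. These points, in their order along the boundary, are our times. They have distinct facets $p(t)$, which avoid $v_n$. For a block $I$, color each time by its pattern on $I$, and let $D(I)$ be the number of colors.

Suppose that $t_1<t_2<t_3$ have the patterns $q,p,q$ on $I$. Apply (3) with $v_n$ as the fourth point. The resulting dependence is positive at $n$, and its other positive entries lie in $p(t_2)$. So its peaks are $n$ and one element of each pair of $p(t_2)$. Its negative entries lie in $p(t_1)$ or $p(t_3)$. We draw two conclusions.

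*Every block gives a $\Delta$-thin coloring, where $\Delta=k(n-d)$.* By Lemma 2.4, $p$ has no pinch relative to $q$. If two patterns both occur before, in, and after an interval of times, then each occurs between two occurrences of the other. Hence their difference has no sign change, and they are comparable componentwise. Pairwise comparable patterns have distinct coordinate sums, so there are at most $\Delta$ of them.

*Initial and final blocks give 1-thin colorings.* Let $I=[1,j]$, and suppose two different patterns occur before, in, and after an interval. Name them $p,q$ so that $p_a<q_a$ at the first index $a$ where they differ. Between the peak $n$ and the peak in pair number $a$ there are at least $a$ negative entries, all in $[1,p_a]$. But the facets $p(t_1),p(t_3)$ meet $[1,p_a]$ only in the first $a-1$ pairs of $p$, and each of these contains at most one negative entry. This is a contradiction. Final blocks are symmetric.

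A block of size at most 1 has at most $n-d$ patterns. By Lemma 2.5 and induction,

$$D(I)\le(n-d)(12\Delta)^\ell\qquad\text{for }|I|\le2^\ell .$$

Next we claim that an initial or final block of size at most $2^\ell-1$ has at most $(12\Delta)^\ell$ patterns. This is clear for $\ell=0$. An initial block of size at most $2^{\ell+1}-1$ splits into an initial block of size at most $2^\ell-1$ and a block of size at most $2^\ell$. Lemma 2.5, with $\Delta_1=1$ and $\Delta_2=\Delta$, bounds its number of patterns by

$$6\bigl(\Delta(12\Delta)^\ell+(n-d)(12\Delta)^\ell\bigr)\le(12\Delta)^{\ell+1},$$

which proves the claim.

For $L=L(d)=\lfloor\log(k+1)\rfloor$ we have $k\le2(2^L-1)$. So $[k]$ splits into an initial and a final block, each of size at most $2^L-1$. One more application of Lemma 2.5 gives

$$N-2=D([k])\le12\,(12\Delta)^L=12\,(6d(n-d))^{L}.$$

For odd $d$, apply Lemma 2.2 and note that $L(d)=L(d-1)$. □

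**Proof of Theorem 1.2.** The upper bounds follow from Theorem 4.1. Theorem 3.3 gives

$$H_{\rm gr}(d,n)\ge\left\lfloor\frac{n-d-1}{2^L-1}\right\rfloor^{L}\qquad\text{for }1\le L\le L(d).$$

The choice $L=L(d)$ yields the displayed lower bound, since $2^L-1\le d/2$. For $n=2d$, the choice $L=\lfloor\frac12\log d\rfloor$ yields $d^{(1/4-o(1))\log d}$. □

**Corollary 4.2 (Totally positive programs).** *For fixed even $d$, the optimal value of a totally positive program (2) has $O(n^{L(d)})$ linear pieces. Discrete moment problems with suitable nodes attain this order.*

**Proof.** The upper bound follows from Section 2.2 and Theorem 4.1. For the lower bound, take the polytope of Theorem 3.3 and send its last parameter to $\infty$. Scale the $h^L$ points of the plane to have first coordinate 1. Their first $d$ coordinates then lie on a line $b+tb'$, and the points lie on distinct linear pieces. □

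**Corollary 4.3 (Small dimensions).** *$H_{\rm cyc}(5,n)=\Theta(n)$, and $H_{\rm cyc}(d,n)=\Theta(n^2)$ for $d=6,7$.*

**Proof.** The upper bounds follow from Theorem 1.1 and Lemma 2.2, the lower bounds from Theorem 1.2. □

## 5 Arbitrary Shadows

For a general plane, the fourth point in (3) brings $k$ further pairs, and these can supply the missing peaks. We will cancel almost all of them against other points of the section. This requires control over the sizes of barycentric coordinates, and it is the only place where rationality is used.

### 5.1 Orders of Magnitude

The following is a variant of a lemma of Goemans; see Radzik [12].

**Lemma 5.1 (Few scales).** *Let $\xi\in\mathbb R^s$, and let $R\ge1$ be an integer. The nonzero numbers $|a^T\xi|$ with $a\in\mathbb Z^s\cap[-R,R]^s$ lie in at most $s\,(2+\log(s\cdot s!\,R^s))$ intervals of the form $[2^i,2^{i+1})$, $i\in\mathbb Z$.*

**Proof.** List the vectors $a$ by increasing $|a^T\xi|$, and choose a basis greedily from the list. Every $a\ne0$ is a combination of basis vectors listed no later than $a$. By Cramer's rule its coefficients have absolute value at most $s!\,R^s$. If $b$ is the last basis vector listed no later than $a$, then

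$$|b^T\xi|\le|a^T\xi|\le s\cdot s!\,R^s\,|b^T\xi| .$$

There are only $s$ choices for $b$. □

Now let $P$ be a cyclic polytope of dimension $d=2k$ and encoding length $B\ge n$. Let $F=\operatorname{span}(f_1,f_2,f_3)$ meet the interior of $P$, and let the section have $N$ edges. A small perturbation of $F$ does not decrease $N$. So we may assume that the determinants

$$[S]:=\det\bigl(f_1,f_2,f_3,(v_j)_{j\in S}\bigr),\qquad |S|=2k-2,$$

are all nonzero. Then each vertex $t$ of the section lies in the relative interior of a ridge $\rho$, and

$$x_j(t)=\frac{|[\rho\setminus j]|}{\sum_{i\in\rho}|[\rho\setminus i]|}\qquad\text{for }j\in\rho .$$

Expand the determinants along their first three columns. Up to one common factor, all these numerators and denominators have the form $|a^T\xi|$. Here $\xi$ is the vector of the $3\times3$ minors of $(f_1,f_2,f_3)$, and $a$ is an integer vector with entries of $B^{O(1)}$ bits. By Lemma 5.1, the numbers $\lfloor\log x_j(t)\rfloor$ take only $B^{O(1)}$ values altogether.

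Assign to each vertex $t$ of the section the facet $p(t)$ of the edge that follows it. Choose an affine function on the plane with distinct values at the vertices. At least half of the vertices lie on one boundary chain along which this function increases. Some vertex of $P$ is avoided by at least a $1/n$ fraction of their facets, and after cyclic renumbering it is $v_n$.

We keep only these vertices of the section. There are at least $N/(2n)$ of them. We call them *times*, and identify each with its value under the affine function. The *$a$-th label* of a time $t$, for $a\in[k]$, is

$$\Lambda_a(t)=\bigl(j,\ \lfloor\log x_j(t)\rfloor,\ \lfloor\log x_{j+1}(t)\rfloor\bigr),\qquad\text{where } j=p_a(t),$$

with $\log0=-\infty$. The number of possible labels is at most some $m=B^{O(1)}$.

### 5.2 Alternations

Fix an integer $r$ with $1\le r<k$, a block $I$, and a pattern $q$ on $I$. A *$q$-time* is a time with this pattern. A time is *$q$-bad* if its pattern on $I$ has at least $r$ pinches relative to $q$.

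**Lemma 5.2 (Cancellation).** *Let $A\subseteq[k]$ with $|A|\ge k-r$. There are no $q$-times $t_0$, $t_*$, $(t_a)_{a\in A}$ and $q$-bad time $u$ such that, for all $a\in A$,*

$$t_0<u<t_a<t_*,\qquad t_a-u\le\frac{t_*-u}{2k},\qquad\Lambda_a(t_a)=\Lambda_a(t_*).$$

*The same holds with the direction of time reversed.*

**Proof.** Suppose there are. By (3), for each $a\in A$ there is a dependence

$$\alpha_ax(u)+\theta_ax(t_*)-\beta_ax(t_0)-x(t_a)$$

with $\alpha_a,\theta_a,\beta_a>0$. The corresponding relation for the affine function $t-u$ gives

$$\theta_a(t_*-u)=\beta_a(t_0-u)+(t_a-u)<t_a-u,$$

so $\theta_a<1/(2k)$. Summing over $A$, we obtain a dependence

$$w=\alpha\,x(u)+\theta\,x(t_*)-\beta\,x(t_0)-\sum_{a\in A}x(t_a),\qquad \alpha,\beta>0,\quad 0<\theta<\tfrac12 .$$

It is nonzero. Indeed, let $[i,j]$ be a pinch of $p=p(u)$ relative to $q$. The two indices $p_i+1$ and $p_j$ lie in the facet of no $q$-time, and $x(u)$ is positive at all but one index of $p$.

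If $a\in A$, then the equality of labels gives $\theta x_j(t_*)\le x_j(t_a)$ for both indices $j$ of the $a$-th pair of $p(t_*)$. So the positive entries of $w$ lie in $p(u)$ or in the at most $r$ remaining pairs of $p(t_*)$. The negative entries lie in facets of $q$-times. By Lemma 2.4, applied to $r$ disjoint pinches, $p(u)$ contains at most $k-r$ peaks. Thus $w$ has at most $k$ peaks, contrary to Lemma 2.1. □

So many labels must be new at every scale of time. An entropy count limits how often this can happen.

**Lemma 5.3 (Few alternations).** *Let $T$ be a set of $q$-times with a $q$-bad time between any two of them. Then*

$$|T|\ <\ Q:=48k\,(16k)^{2k\log m/r}.$$

**Proof.** For nonempty $W\subseteq T$, let $\Psi(W)$ be the maximum, over all probability distributions on $W$, of the sum of the entropies of $\Lambda_1,\dots,\Lambda_k$. Then $0\le\Psi(W)\le k\log m$. It suffices to show that every $W$ with $|W|\ge48k$ has a subset $W'$ with

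$$|W'|\ge\frac{|W|}{16k}\qquad\text{and}\qquad\Psi(W')\le\Psi(W)-\frac r2 . \tag{5}$$

Indeed, if $|T|\ge Q$, this step could be repeated $\lfloor2k\log m/r\rfloor+1$ times, which would make $\Psi$ negative.

Let $s=\lfloor|W|/(8k)\rfloor\geq 6$. Choose a set $U$ of $s$ consecutive elements of $W$ with the smallest possible diameter $\delta$. Let $W_0$ be $U$ without its two extreme elements. Let $W_1$ consist of the elements of $W$ at distance at least $2k\delta$ from $U$. A half-open interval of length $\delta$ contains fewer than $s$ elements of $W$. Hence

$$|W_1|\ \ge\ |W|-(4k+1)s\ \ge\ s\ >\ |W_0|\ =\ s-2\ \ge\ \frac{|W|}{16k}.$$

Every $t_*\in W_1$ has more than $r$ indices $a$ with $\Lambda_a(t_*)\notin\Lambda_a(W_0)$. To see this, suppose by symmetry that $t_*$ lies to the right of $U$. Let $t_0=\min U$, and let $u$ be a $q$-bad time between $t_0$ and $\min W_0$. Every $t\in W_0$ satisfies $0<t-u\le\delta\le(t_*-u)/(2k)$. So Lemma 5.2 applies.

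Now take maximizing distributions on $W_0$ and $W_1$, and mix them with weights $\frac12,\frac12$. Put $\eta(z)=-z\log z$. If a value of $\Lambda_a$ has probabilities $z_0$ and $z_1$ under the two distributions, then

$$\eta\bigl(\tfrac{z_0+z_1}2\bigr)-\tfrac12\bigl(\eta(z_0)+\eta(z_1)\bigr)$$

is nonnegative by concavity, and it equals $z_1/2$ when $z_0=0$. Summing over all $a$ and all values, and using the previous paragraph, we get

$$\Psi(W)\ \ge\ \tfrac12\bigl(\Psi(W_0)+\Psi(W_1)\bigr)+\tfrac r2 .$$

Thus $W_0$ or $W_1$ satisfies (5). □

### 5.3 Counting Patterns

**Lemma 5.4 (Few pinches).** *Let $\mathcal P$ be a set of patterns on a block $I$, none of which has $r$ pinches relative to another. Then $|\mathcal P|\le\Delta:=(kn+1)^{2r}$.*

**Proof.** Represent a pattern $p$ by the set $\{(a,z)\in I\times[n]:z\le p_a\}$. Suppose these sets shatter $2r$ points $(a_i,z_i)$, that is, cut out every subset of them. Then the $a_i$ are distinct, say increasing. There are $p,q\in\mathcal P$ with $p_{a_i}\ge z_i>q_{a_i}$ for odd $i$, and $q_{a_i}\ge z_i>p_{a_i}$ for even $i$. Each of the $r$ intervals $[a_{2i-1},a_{2i}]$ contains a pinch of $p$ relative to $q$, which is excluded.

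By the Sauer–Shelah lemma [13], a family of subsets of a set of size at most $kn$ that shatters no $2r$ points has at most $\sum_{i<2r}\binom{kn}{i}\le\Delta$ members. □

**Proof of Theorem 1.3.** Vertex figures have realizations of encoding length $B^{O(1)}$, so by Lemma 2.2 we may assume $d=2k$. For $k\le3$ the bound $M(d,n)=O(n^3)$ suffices. Let $k\ge4$, and put $r=\lceil\sqrt{k\log k}\,\rceil<k$.

Let $D(I)$ be the number of patterns that the times of Section 5.1 show on a block $I$. For each such pattern $q$, the $q$-bad times cut the $q$-times into groups. By Lemma 5.3 there are fewer than $Q$ groups. Color each time by its pattern and its group. This uses at most $Q\,D(I)$ colors.

This coloring is $\Delta$-thin. Indeed, take two colors that both occur before, in, and after an interval of times. Their patterns $p,q$ are different, since two groups of the same pattern do not interleave. A time with pattern $p$ lies between two times of a single group of $q$, so it is not $q$-bad. The same holds with $p$ and $q$ exchanged. Thus Lemma 5.4 applies.

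For adjacent blocks $I_1,I_2$, Lemma 2.5 now gives

$$D(I_1\cup I_2)\le6\Delta Q\,\bigl(D(I_1)+D(I_2)\bigr).$$

A block of size 1 has at most $n$ patterns, and distinct times have distinct facets. By repeated halving,

$$\frac N{2n}\ \le\ D([k])\ \le\ n\,(12\Delta Q)^{\lceil\log k\rceil}.$$

Finally, $k<n\le B$ and $m=B^{O(1)}$, so

$$\log(12\Delta Q)=O\Bigl(\bigl(r+\tfrac{k\log k}{r}\bigr)\log B\Bigr)=O\bigl(\sqrt{k\log k}\,\log B\bigr).$$

This proves the theorem. □

**Corollary 5.5 (The diagonal case).** *Let $c$ be a sufficiently large constant. Among the polars of cyclic $d$-polytopes with $2d$ vertices and encoding length at most $d^c$, the maximal number of vertices of a shadow lies between*

$$2^{(1/4-o(1))\log^2d}\qquad\text{and}\qquad2^{O(\sqrt d\,\log^{5/2}d)}.$$

**Proof.** Combine Theorem 3.3, for $L=\lfloor\frac12\log d\rfloor$, with Theorem 1.3. □

It remains open whether $H_{\rm cyc}(d,n)\le n^{O(\log d)}$, that is, whether the logarithmic exponent persists for all planes and all realizations.
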